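# A SHORT PROOF THAT ANY INSPECTION IS MANIPULABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster predicts a sequence of states from a finite set. An inspector draws a history-based checking rule from a known distribution. Lehrer (2001) showed that the forecaster has a deterministic scheme which, at every sequence of states, passes the calibration test of almost every rule. This paper gives a short, self-contained proof. The forecaster weighs each rule by the cube of its current error. An elementary inequality then shows that the fourth powers of a rule's errors, summed over all its active times, have expectation at most 208. The theorem follows because the terms of a convergent series tend to zero.

## 1. Introduction

A checking rule specifies, after each history of states, an event on which the next forecast will be examined. The error of the rule is the average gap between realization and prediction over the times at which the rule is active. The forecaster fails its calibration test (see Dawid (1982)) if the rule is active infinitely often and the error does not tend to zero.

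Lehrer (2001) proved that choosing the rule at random does not help the inspector. When the state space is finite and the distribution of the rule is known, one deterministic forecast passes almost every test, whatever states are realized. We prove this theorem in full, with no restriction on the distribution.

The original proof has two parts. First, the rules are combined into one anti-symmetric game, whose solution is the next forecast. This controls an average over the rules. Second, control of the average is turned into convergence for almost every individual rule, although different rules are active at different times. The second part is the difficult one, and it is imported from the theory of approachability in infinite dimensional spaces (Lehrer (2002)). The later treatment by Perchet (2014, Theorem 4.6) rests on the same theory. Sandroni, Smorodinsky and Vohra (2003) and Shmaya (2008) deal with wider classes of tests, but their forecaster randomizes.

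Another proof can be assembled from defensive forecasting (Vovk, Takemura and Shafer (2005), Vovk (2007)), in which the forecaster keeps a gambler's capital from growing. One attaches to each rule a multiplicative capital process, and shows by estimating logarithms that it is unbounded when the test fails. The process either mixes infinitely many stakes (Shafer and Vovk (2001)) or stakes a multiple of the past average (Kumon and Takemura (2008)). For a general distribution of rules, a bound on the average capital controls only the lower limit of a typical rule's capital. A further construction, which sets winnings aside, is therefore added before Fatou's lemma is applied.

The proof given here keeps the first part of Lehrer's argument and changes the weights. Once each rule is weighted by the cube of its error, the entire second part reduces to one binomial expansion. It needs no approachability theorem, capital process, mixture of stakes, savings device or subsequence argument. Beyond elementary calculus, it uses only the monotone convergence theorem. It also gives a bound that is independent of the state space, the distribution and the realized sequence.

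The closest antecedent of the key inequality that we know of is a quadratic identity of Kumon and Takemura (2008). Its other sources are described in Remark 3.

## 2. Forecasts and Checking Rules

The model is that of Lehrer (2001), except that errors and counters carry time as a subscript. Let $\Omega$ be a finite set of states. For $\omega^\infty=(\omega_1,\omega_2,\dots)\in\Omega^\infty$, write $\omega^n=(\omega_1,\dots,\omega_n)$, with $\omega^0$ the empty history. A *forecast* $\mu$ assigns to each history $\omega^n$ a distribution $\mu(\cdot|\omega^n)$ over $\Omega$.

**Definition.** A *checking rule* $D=(C,U)$ assigns to each history $\omega^n$ two sets $C(\omega^n)\subseteq U(\omega^n)\subseteq\Omega$.

Fix $D$, $\mu$ and $\omega^\infty$. At time $n\ge 1$, abbreviate $C=C(\omega^{n-1})$, $U=U(\omega^{n-1})$ and $p=\mu(\cdot|\omega^{n-1})$, and put

$$
I_n=\mathbf 1_U(\omega_n),\qquad g_n=p(U)\,\mathbf 1_C(\omega_n)-p(C)\,\mathbf 1_U(\omega_n).
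$$

The rule is *active* at time $n$ if $I_n=1$. Its number of active times and its *error* are

$$
T_n=\sum_{t=1}^n I_t,\qquad f_n=\frac{1}{T_n}\sum_{t=1}^n g_t ,
$$

where $f_n=0$ if $T_n=0$. In particular, $f_0=0$. Both $g_n$ and $f_n$ lie in $[-1,1]$. Since $C\subseteq U$, at an inactive time we have $g_n=0$ and $f_n=f_{n-1}$.

**Definition.** The forecast $\mu$ *passes the test of $D$ at $\omega^\infty$* if $T_n\to\infty$ implies $f_n\to0$.

As Lehrer observed, $g_n$ is a payoff in an anti-symmetric game. Define the $\Omega\times\Omega$ matrix

$$
G_n(\omega,\omega')=\mathbf 1_C(\omega)\mathbf 1_U(\omega')-\mathbf 1_U(\omega)\mathbf 1_C(\omega').
$$

It depends only on $D$ and $\omega^{n-1}$, and it satisfies

$$
G_n^{\top}=-G_n,\qquad g_n=(G_n\,p)(\omega_n).\tag{1}
$$

## 3. The Main Result

The set $\mathcal D$ of checking rules is a product of finite sets, one for each history, and carries the product $\sigma$-algebra. For fixed $\mu$ and $\omega^\infty$, each of $I_n$, $g_n$, $f_n$ and $G_n$ depends on finitely many coordinates of $D$. All of them are therefore bounded measurable functions on $\mathcal D$.

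**Theorem 1.** *For any probability distribution $\lambda$ over $\mathcal D$ there is a forecast $\mu$ such that, for every $\omega^\infty$,*

$$
\int\sum_{n=1}^\infty I_n f_n^4\;d\lambda\le 208.\tag{2}
$$

*In particular, for every $\omega^\infty$, the forecast $\mu$ passes the test of $\lambda$-almost every $D$ at $\omega^\infty$.*

**Remark 1.** The last assertion is Lehrer's main theorem (his Theorems 1 and 1\*). The wording of his Theorem 1 leaves the proviso $T_n\to\infty$ implicit. The proviso appears in his definition of passing and in his proof, and it cannot be dropped. Indeed, let $\Omega=\{a,b\}$, and consider the rule that has $C=\{a\}$ and $U=\Omega$ at time 1 and is never active again. Then $f_n=\mathbf 1_{\{a\}}(\omega_1)-\mu(a|\omega^0)$ for all $n\geq1$, and this cannot vanish for both values of $\omega_1$.

**Corollary 1.** *For any sequence of checking rules $D_1,D_2,\dots$ there is a forecast that passes all their tests at every $\omega^\infty$. Moreover, for every $\omega^\infty$ and $\varepsilon>0$, the rule $D_j$ has $|f_n|\ge\varepsilon$ at no more than $208\,j(j+1)/\varepsilon^4$ of its active times.*

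**Proof of Corollary 1.** Let $\lambda$ select the $j$-th rule with probability $1/(j(j+1))$. By (2), the series $\sum_n I_nf_n^4$ of $D_j$ is at most $208\,j(j+1)$. Both claims follow. ∎

The proof of Theorem 1 uses two lemmas, which are proved in the next section.

## 4. Two Elementary Lemmas

The first lemma is the classical fact that an anti-symmetric game has value zero. We include a proof, based on the function used by Brown and von Neumann (1950).

**Lemma 1.** *If $A$ is a real $\Omega\times\Omega$ matrix with $A^\top=-A$, then there is a distribution $p$ over $\Omega$ such that every coordinate of $Ap$ is at most zero.*

**Proof.** Let $p$ minimize $\|(Ap)^+\|^2$ over the simplex, where $^+$ denotes the coordinatewise positive part. Suppose that $v=(Ap)^+$ is not zero, and let $q$ be the distribution proportional to $v$. By anti-symmetry, $\langle v,Aq\rangle=0$. The derivative of the minimized function at $p$ in the direction $q-p$ is therefore $2\langle v,Aq-Ap\rangle=-2\|v\|^2<0$. This contradicts minimality. ∎

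The second lemma takes the place of the approachability theorem.

**Lemma 2.** *Let $x_1,\dots,x_m\in[-1,1]$. Put $a_0=0$ and $a_k=(x_1+\dots+x_k)/k$. Then*

$$
\sum_{k=1}^m a_k^4\;\le\;4\sum_{k=1}^m a_{k-1}^3x_k+208 .
$$

**Proof.** Fix $k$, and write $a=a_{k-1}$ and $d=a_k-a$. Then $kd=x_k-a$, so $|d|\le 2/k$. Also $|4a+d|=|3a+a_k|\le4$. Expanding $(a+d)^4$ gives

$$
\begin{aligned}
k\,a_k^4&=ka^4+4a^3(x_k-a)+6ka^2d^2+kd^3(4a+d)\\
&\le (k-4)a^4+4a^3x_k+\frac{24a^2}{k}+\frac{32}{k^2}.
\end{aligned}
$$

Since $2(a^2-6/k)^2\ge0$, we have $24a^2/k\le 2a^4+72/k^2$. Hence

$$
\big[k\,a_k^4-(k-1)\,a_{k-1}^4\big]+a_{k-1}^4\;\le\;4a_{k-1}^3x_k+\frac{104}{k^2}.
$$

Sum over $k=1,\dots,m$. The left side adds up to $m\,a_m^4+\sum_{k<m}a_k^4$, which is at least $\sum_{k\le m}a_k^4$. On the right side, $\sum_k k^{-2}<2$. ∎

**Remark 2.** The constant has not been optimized. What matters is that it does not depend on $m$, because different rules are active different numbers of times. There is no such constant for squares: if the $x_k$ are independent fair signs, then $\sum_{k\le m} a_k^2$ has expectation $\sum_{k\le m}1/k$, while $\sum_{k\le m} a_{k-1}x_k$ has expectation zero.

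**Remark 3.** The ingredients of Lemma 2 have a history.

- The telescoping term is the one in Elliott's (1926) proof of Hardy's inequality, which gives $\sum a_k^4\le\frac43\sum a_k^3x_k$ for non-negative $x_k$. There the coefficient of $x_k$ depends on $x_k$, so a forecaster cannot use it.
- Kumon and Takemura (2008, equation (6)) relate $\sum a_k^2$ to $\sum a_{k-1}x_k$, with a logarithmic remainder. They use this identity to estimate a multiplicative capital process.
- Passing to fourth powers to gain summability is the device of Cantelli's (1917) proof of the strong law of large numbers.
- Weights that are powers of average regrets appear in Hart and Mas-Colell (2001). For the general correspondence between martingale bounds and deterministic inequalities, see Rakhlin and Sridharan (2015).

## 5. The Construction of the Manipulative Forecast

**Proof of Theorem 1.** We define $\mu$ by induction on the length of the history. Given $\omega^{n-1}$, the forecasts at shorter histories determine $f_{n-1}$ as a function of $D$. By (1), the matrix

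$$
A=\int f_{n-1}^3\,G_n\;d\lambda
$$

is anti-symmetric. Let $\mu(\cdot|\omega^{n-1})$ be a distribution $p$ given by Lemma 1 for this matrix. By (1) again, whichever state $\omega_n$ is realized,

$$
\int f_{n-1}^3\,g_n\;d\lambda=(Ap)(\omega_n)\le0.\tag{3}
$$

Now fix $\omega^\infty$ and $N$. For a rule $D$, let $t_1<\dots<t_m$ be its active times up to $N$, and apply Lemma 2 to $x_k=g_{t_k}$. At inactive times $g_n=0$ and the error does not change. Thus $a_k=f_{t_k}$ and $a_{k-1}=f_{t_k-1}$, and the lemma reads

$$
\sum_{n=1}^N I_nf_n^4\;\le\;4\sum_{n=1}^N f_{n-1}^3\,g_n+208.\tag{4}
$$

This holds for every $D$, trivially so when $m=0$. Integrate (4) with respect to $\lambda$. By (3), the integral of the right side is at most 208. Letting $N\to\infty$ gives (2) by monotone convergence.

Consequently, $\sum_n I_nf_n^4<\infty$ for $\lambda$-almost every $D$. If such a rule is active infinitely often, then $f_n\to0$ along its active times. Since the error does not change at the other times, $f_n\to0$. ∎

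## 6. Concluding Remarks

**6.1 The Forecast with Two States.** Suppose the states are rain and no rain, and that after each history a rule either checks rain, with $U=\Omega$, or has $U=\emptyset$. Let $s$ be the integral of $f_{n-1}^3$ over the rules about to check. Then $A=\begin{pmatrix}0&s\\-s&0\end{pmatrix}$. The forecaster announces rain with probability 1 if $s>0$, and with probability 0 if $s<0$. If $s=0$, any forecast will do.

**6.2 Rules that Look at Predictions.** The proof requires only that the sets checked at time $n$ be determined, measurably in $D$, before the forecast for time $n$ is chosen. It therefore applies unchanged to rules that also depend on earlier predictions, as in Lehrer (2001, Section 10.1). Rules that depend on the current prediction are outside the scope of the theorem. For these, see Sandroni, Smorodinsky and Vohra (2003).

**6.3 A True Forecast Passes.** Inequality (4) holds for every forecast. Fix $D$, and suppose the states are drawn according to $\mu$. Given the past, $g_n$ has expectation $\langle p,G_np\rangle=0$. Taking expectations in (4) gives $E_\mu\sum_nI_nf_n^4\le208$, so $\mu$ passes with probability one. Thus one inequality yields both facts about these tests. Integrated over the states, it shows that they do not reject a true forecast. Integrated over the rules, it shows that they can be manipulated.

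**6.4 The Role of Lemma 1.** Every proof of the theorem also proves Lemma 1. Let $A$ be anti-symmetric, and number the states. For $i<j$, consider the constant rule $C=\{i\}$, $U=\{i,j\}$, and denote its $g_n$ by $g^{ij}_n$. With $p_n=\mu(\cdot|\omega^{n-1})$,

$$
(Ap_n)(\omega_n)=\sum_{i<j}A(i,j)\,g_n^{ij}.
$$

If $\mu$ passes these finitely many tests at every sequence, the time averages of the right side always tend to zero. Choose each $\omega_n$ to be a largest coordinate of $Ap_n$. It follows that $\min_p\max_\omega(Ap)(\omega)\le0$, which is Lemma 1.
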